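# Sharp Weak and Strong Thresholds for ℓp Recovery from Rademacher Measurements as p → 0

Claude

*Autonomous unpublished manuscript*

**Abstract**—Concave priors are used in Compressed Sensing in the expectation that fewer measurements are needed as the prior approaches $\ell_0$. This work determines how many fewer for random $\pm1$ matrices. Let a real $S$-sparse signal of length $N$ be reconstructed by global $\ell_p$-minimization, put $L=\ln(N/S)$, and suppose that $p\to0$, $N/S\to\infty$ and $\ln N=S^{o(1)}$. Recovery of a signal with uniformly distributed amplitudes is shown to have the sharp threshold $S(1+pL)$. Recovery of all $S$-sparse signals has the sharp threshold $S\max\{1+\alpha,\,4L/\ln S\}$, where $\alpha e^{-pL/\alpha}=1+pL$. The second relaxation can therefore stop abruptly while the first continues, and no choice of $\pm1$ matrix improves its order. For randomly sampled Fourier, Hadamard and other bounded orthonormal systems, with $\mathrm{polylog}\,N\le S\le N^{1-\gamma}$, it is also shown that $O(S)$ samples recover a signal with random support and amplitudes under every concave prior within an explicit distance of $\ell_0$.

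**Keywords:** Compressed Sensing, Concave Priors, Rademacher Matrices, Weak Recoverability, Strong Recoverability.

## I. INTRODUCTION

A signal $f\in\mathbb R^N$ with $S$ nonzero entries can be determined from $K\ll N$ linear measurements $\Phi f$. Minimization of the $\ell_1$-norm accomplishes this tractably [2], but with random measurements it needs $K$ to exceed $S$ by a logarithmic factor. When measurements are expensive, one may instead solve

$$\min_u\ \sum_t\rho(|u_t|)\quad\text{s.t.}\quad\Phi u=\Phi f,\tag{1}$$

where the prior $\rho$ is concave and nondecreasing, with $\rho(0)=0<\rho(1)$. Common choices are the power prior $x^p$ [4] and the logarithmic, Laplace and Geman priors

$$\ln(1+x/\sigma),\qquad1-e^{-x/\sigma},\qquad x/(x+\sigma).\tag{2}$$

After normalization, each tends to the $\ell_0$ prior as its parameter tends to zero.

Trzasko and Manduca [1] distinguished *strong* recoverability, which admits no exceptions, from *weak* recoverability, which admits a negligible set of them. They gave evidence that the conditions for weak recoverability relax as the prior approaches $\ell_0$, and left open whether strong recoverability follows the same trends. Their purpose was to economize on measurements in devices such as single-pixel cameras [3] and MRI scanners, whose matrices are of Rademacher and Fourier type.

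Most of what is known about this economy concerns Gaussian matrices. Chartrand and Staneva [5] showed that the coefficient of $S\ln(N/S)$ in a sufficient measurement count is $O(p)$, and this order is necessary for every matrix [6]. Threshold bounds and replica predictions for Gaussian matrices appear in [7], [8]. The argument of [5] relies on the measurements having a bounded density, whereas Rademacher measurements can vanish exactly. Restricted isometry arguments apply to Rademacher matrices, but retain the order $S\ln(N/S)$ [9]. At $p=0$, Ferber, Sah, Sawhney and Zhu [10] located the Rademacher threshold in the case $K\asymp S$. Decoders that recover typical signals from about $S$ measurements are studied in [11].

In this work, both Rademacher thresholds are determined, with their leading constants, for power priors with $p\to0$ at any rate. The assumptions are $N/S\to\infty$ and $\ln N=S^{o(1)}$. The weak threshold falls all the way to $S$. The strong threshold falls until it meets an arithmetic floor or the limit $2S$, and the ratio of the two thresholds can be unbounded. The results are stated in Section II. Section III proves the sufficient conditions, including one for general concave priors and Fourier sampling. Section IV proves sharpness, and Section V gives examples. All results concern global minimizers of (1).

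## II. HOW MANY MEASUREMENTS DOES A CONCAVE PRIOR NEED?

### A. Weak and Strong Recoverability

A signal is *recovered* if it is the unique minimizer of (1). A *uniform signal on* $T$, where $|T|=S$, has independent entries uniform on $[-1,1]$ in $T$ and zeros elsewhere. Weak recoverability means that such a signal is recovered with probability tending to one (w.h.p.). Lebesgue measure is thus placed on signals here, whereas [1] places it on residuals. Strong recoverability means that every $S$-sparse signal is recovered.

A Rademacher matrix has independent uniform $\pm1$ entries. The value $p=0$ denotes the $\ell_0$ prior. The first two theorems assume

$$S\to\infty,\qquad N/S\to\infty,\qquad\ln N=S^{o(1)},\qquad0\le p\to0.\tag{3}$$

Put $L=\ln(N/S)$ and $\lambda=pL$, and let $\alpha(\lambda)$ be the positive solution of

$$\alpha e^{-\lambda/\alpha}=1+\lambda.$$

This function is continuous and increasing, with $\alpha(0)=1$ and $1+\lambda\le\alpha\le2(1+\lambda)$. Fix $\varepsilon\in(0,1/2)$.

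**Theorem 1:** Assume (3), let $\Phi$ be Rademacher, and let $\rho(x)=x^p$. Put

$$K_w=S(1+pL).$$

For any fixed support, the probability over $\Phi$ and $f$ that a uniform signal $f$ is recovered tends to one if $K\ge(1+\varepsilon)K_w$, and to zero if $K\le(1-\varepsilon)K_w$.

**Theorem 2:** Under the same assumptions, put

$$K_s=S\max\Big\{1+\alpha(pL),\ \frac{4L}{\ln S}\Big\}.$$

The probability of strong recoverability tends to one if $K\ge(1+\varepsilon)K_s$, and to zero if $K\le(1-\varepsilon)K_s$.

Power priors are the relevant family for Theorem 2, since the priors (2) have finite slope at zero and share the null space constant of $\ell_1$ [12]. The next result covers all concave priors.

**Theorem 3:** Fix $B\ge1$ and $\gamma\in(0,1)$. There are constants $A,C$ with the following property. Let $\psi_1,\dots,\psi_N$ be real or complex orthonormal functions on a probability space, with $|\psi_t|\le B$. Let the rows of $\Phi$ be $K\ge CS$ independent samples of $(\psi_t)_t$. Suppose that $N\to\infty$, that $\ln^AN\le S\le N^{1-\gamma}$, and that

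$$\rho\big(e^{-\ln^AN}\big)\ge(1-\ln^{-A}N)\,\rho(1).\tag{4}$$

Then a uniform signal on a uniformly random support is recovered w.h.p.

### B. Estimates for Rademacher Matrices

Below, $\|\cdot\|$ is the Euclidean or operator norm, and $C,c>0$ may depend on fixed parameters. Adding rows preserves recovery, so $K$ may be taken at the boundary of each stated range. Insignificant integer rounding is omitted. For $p>0$, write

$$\kappa=K/S,\qquad Y=1/p,\qquad k=S/Y^2.$$

The *depth* of an entry $x_t$ is $\ln(1/|x_t|)$. An entry of depth $y$ costs $e^{-y/Y}$, so factors $e^{o(Y)}$ in amplitude have a negligible effect on cost.

Suppose that $K\ge\max\{S,cSL/Y\}$ and $Y=S^{o(1)}$. The standard net bounds for subgaussian matrices [14, Ch. 9] give, w.h.p.,

$$\|\Phi x\|\ge\tfrac12\sqrt K\|x\|\ \ (\|x\|_0\le2k),\qquad\|\Phi x\|\le C\sqrt{KY}\|x\|\ \ (\|x\|_0\le2S).\tag{5}$$

Splitting an arbitrary $x$ into sorted blocks of size $S$ then yields

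$$\|\Phi x\|\le C\sqrt{KY/S}\,\big(S\|x\|_\infty+\|x\|_1\big).\tag{6}$$

A $K\times n$ Rademacher matrix with $K\ge(1+c)n$ also satisfies [15]

$$\mathbb P\big(\sigma_{\min}\le c'\sqrt K\big)\le2e^{-c'K}.\tag{7}$$

The following is a form of the least common denominator estimate of Rudelson and Vershynin [15], [16].

**Lemma 1:** Let $0\ne x\in\mathbb R^b$ with $\|x\|_\infty\le a$, and let $w>0$. Suppose that $\operatorname{dist}(\theta x,\mathbb Z^b)>Y$ whenever $1/(2a)\le\theta\le1/w$. For a $K\times b$ Rademacher matrix $\Psi$ and every $r\in\mathbb R^K$,

$$\mathbb P\big(\|\Psi x-r\|\le w\sqrt K\big)\le\big(Cw/\|x\|+Ce^{-Y^2}\big)^K.$$

*Proof:* By Esseen's inequality, a coordinate of $\Psi x$ falls in any given interval of length $w$ with probability at most

$$Q=Cw\int_0^{1/w}\prod_t|\cos\pi\theta x_t|\,d\theta\le Cw\int_0^{1/w}e^{-\operatorname{dist}(\theta x,\mathbb Z^b)^2}d\theta.$$

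The distance equals $\theta\|x\|$ for $\theta\le1/(2a)$, so $Q\le Cw/\|x\|+Ce^{-Y^2}$. Summing over intervals gives $\mathbb E\exp(-(\Psi x-r)_i^2/w^2)\le CQ$. Independence of the rows and Markov's inequality finish the proof. ∎

## III. SUFFICIENT CONDITIONS FOR RECOVERABILITY

### A. General Concave Priors Near $\ell_0$

Strong recoverability requires every $2S$ columns to be independent. For weak recoverability, robust independence of slightly more than $S$ columns is enough.

**Lemma 2:** Let $2\le j\le S$ and $\|\Phi\|\le N^2$. Suppose that $\sigma_{\min}(\Phi_{T\cup I})\ge N^{-2}$ for all $|I|\le j$. Put $\tau=N^{-20S/j}$. If $(S+j/2)\rho(\tau)\ge S\rho(1)$, then a uniform signal on $T$ is recovered with probability $1-O(1/N)$.

*Proof:* Let $u\ne f$ be feasible and cost no more than $f$. The set $U=\{t:|u_t|>\tau\}$ has at most $S+j/2$ elements.

Suppose first that $|U\setminus T|\ge j$. Let $V$ and $V'$ be the ranges of $\Phi_T$ and $\Phi_U$. Then $V'$ contains a $j$-dimensional subspace whose unit vectors are at distance at least $N^{-4}$ from $V$. Hence at most $\dim V'-j\le S-j/2$ principal angles between $V$ and $V'$ have sine below $N^{-4}$. It follows that $P_{V'}^\perp\Phi_T$ has at least $j/2$ singular values of size at least $N^{-6}$.

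Feasibility requires $\|P_{V'}^\perp\Phi f\|\le N^3\tau$. An $m$-dimensional marginal of a uniform cube has density at most $C^m$ [17]. For fixed $U$, this event therefore has probability at most $(N^{10}\tau)^{j/2}\le N^{-5S}$. There are at most $N^{2S}$ choices of $U$.

Suppose next that $|U\setminus T|<j$, and let $W=(T\cup U)^c$. The singular value bound gives $u_W\ne0$ and $\|(u-f)_T\|_1\le N^5\|u_W\|_1$. With probability at least $1-1/N$, every entry of $f_T$ has magnitude at least $N^{-2}$. By concavity, the saving on $T$ is then at most $N^7\rho(1)\|u_W\|_1$. The cost on $W$ is at least $\rho(\tau)\tau^{-1}\|u_W\|_1$, which is larger. ∎

*Proof of Theorem 3:* Regard $\Phi$ as a real-linear map, and write $\psi_x=\sum_tx_t\psi_t$. Let $q=2/(1-\gamma/2)$. By Bourgain's theorem [18], with probability at least $1/2$ a random index set of expected size $N^{2/q}$ satisfies $\|\psi_g\|_{L^q}\le C\|g\|$ for all $g$ supported on it. Such a set can be coupled to contain, w.h.p., a growing number of independent uniform $S$-sets. Thus $T$ has the same property w.h.p.

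For $g=x_T\ne0$, let $E=\{|\psi_x|\ge\|g\|/2\}$. Hölder's inequality gives

$$\|g\|^2=\mathbb E\,\psi_x\overline{\psi_g}\le\tfrac12\|g\|^2+C\|x\|\|g\|\,\mathbb P(E)^{1/2-1/q},$$

and so

$$\mathbb P(E)\ge c\,(\|x_T\|/\|x\|)^{2q/(q-2)}.\tag{8}$$

Split $\Phi$ into halves $\Phi_1,\Phi_2$, and put $j=S/\ln^{A_0}N$ with $A_0=6+q/(q-2)$. W.h.p., for all $g$ supported on $T$ and all $j$-sparse $h$,

$$c\sqrt K\|g\|\le\|\Phi_1g\|\le C\sqrt{K\ln N}\|g\|,\qquad\|\Phi_1h\|\ge c\sqrt K\|h\|.$$

The first bound follows from (8) by the small-ball method [19], since $K\ge CS$. The second is the matrix Chernoff bound [20]. The third is the restricted isometry theorem for bounded orthonormal systems, which needs $K\ge Cj\ln^4N$ [14, Ch. 12].

Suppose that a unit vector $x=g+h$, with $g=x_T$ and $\|h\|_0\le j$, has $\|\Phi x\|<N^{-2}$. The displayed bounds give $\|g\|\ge c/\sqrt{\ln N}$. Let $Gh$ minimize $\|\Phi_1(g'+h)\|$ over $g'$ supported on $T$. Then $x$ is within $O(N^{-2})$ of $Gh+h$.

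The vectors $Gh+h$ lie in at most $N^j$ subspaces of dimension $j$, which depend only on $\Phi_1$. The possible vectors $x$ therefore have an $O(N^{-2})$-net of size $N^{O(j)}$ that is independent of $\Phi_2$. By (8), each net point has a measurement in $\Phi_2$ of magnitude at least $c/\sqrt{\ln N}$, except with probability $\exp(-cK/\ln^{q/(q-2)}N)$. A union bound excludes $x$. Lemma 2 now applies, with $A=A_0+2$. ∎

### B. Weak Recoverability Under Power Priors

*Proof of sufficiency in Theorem 1:* Let $\kappa=(1+\varepsilon)(1+\lambda)$. If $p\le\ln^{-6}N$, apply Lemma 2 with $j=S/\ln^2N$, using (7) and a union bound. Otherwise $Y=S^{o(1)}$. Fix $M$ with $(1+\varepsilon)(1-e^{-M})>1$.

*Step 1: Typical amplitudes.* W.h.p.,

$$\#\{t\in T:|f_t|\le a\}\le YSa\quad\text{for all }a>0,\tag{9}$$

$$\operatorname{dist}(\theta f_J,\mathbb Z^J)>Y\quad\text{for all }J\subset T,\ |J|=k,\ \tfrac12\le\theta\le e^{MY}.\tag{10}$$

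Indeed, (9) fails with probability $1/Y$ [21]. For (10), round $\theta$ to a grid of spacing $S^{-1/2}$. Each $\theta f_t$ has bounded density modulo one, so the failure probability is at most

$$C\sqrt S\,e^{MY}(eY^2)^k(CY/\sqrt k)^k=o(1).$$

Fix such an $f$. By (9), $\|f_J\|\ge\sqrt S\,Y^{-C}$ for every $J$ in (10).

*Step 2: Counting competitors.* Let $u\ne f$ be feasible, with $\|u\|_p^p\le\|f\|_p^p\le S$. Let $S\nu(y)$ count the entries with $|u_t|\ge e^{-y}$, and let $S\nu_0(y)$ count those outside $T$. The claim is that w.h.p., for every such $u$,

$$L\nu_0(y)+\int_{-\infty}^y\nu\ \ge\ \kappa(y-C\ln Y)\tag{11}$$

whenever $0\le y\le MY$ and at least $k$ entries of $u_T$ are smaller than $e^{-y}$ in magnitude.

It suffices to treat integer $y$. Round $u$ toward zero to obtain $v\in e^{-y}\mathbb Z^N$. Then $\|v\|_0\le e^MS$ and $\|u-v\|_1\le e^MSe^{-y}$. By (6),

$$\|\Phi(f-v)\|\le Y\sqrt{KS}\,e^{-y}.$$

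The vector $v$ vanishes on some $J\subset T$ of size $k$. For fixed $v$, condition on the columns outside $J$. Lemma 1 and (10) bound the probability of this event by $(Y^Ce^{-y})^K$.

Define

$$H(v)=L\,|\operatorname{supp}v\setminus T|+\sum_{v_t\ne0}\ln(e^y|v_t|).$$

Since $\sum_Ie^{-L|I|}\le e^S$ and $\sum_{m\ge1}m^{-1-1/Y}\le1+Y$, these vectors satisfy $\sum_ve^{-(1+1/Y)H(v)}\le Y^{CS}$. For $H_0\le Ky$, at most $e^{H_0}Y^{CK}$ of them therefore have $H(v)\le H_0$. A union bound over $v$ and $y$ gives $H(v)\ge K(y-C\ln Y)$. The left side of (11) is at least $H(v)/S$, which proves the claim.

*Step 3: Only a small saving is possible.* Let $z\in[0,MY]$ be the supremum of the depths to which (11) applies, with $z=0$ if there are none. Put $Z=pz$ and

$$F(y)=L\nu(y)+\int_{-\infty}^y\nu.$$

For $y\ge0$, (11) gives $F(y)\ge\kappa(\min\{y,z\}-C\ln Y)$. If $z<MY$ and $y>z$, then $\nu(y)\ge\nu_0(y)+1-Y^{-2}$. In that case the bound on $F(y)$ improves by $(1-Y^{-2})(L+y-z)$.

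By Fubini's theorem,

$$p^2\int_0^\infty F(y)e^{-py}dy\le(1+\lambda)\|u\|_p^p/S\le1+\lambda.$$

The choice of $M$ therefore excludes $z=MY$. For $z<MY$, integration gives

$$1\ge(1+\varepsilon)(1-e^{-Z})+(1-Y^{-2})e^{-Z}-Cp\ln Y.$$

Hence $Z=O(p\ln Y)$, and the saving on $T$ satisfies

$$G:=\|f\|_p^p-\|u_T\|_p^p\le S-(S-k)e^{-Z}\le CpS\ln Y.\tag{12}$$

*Step 4: The cost outside $T$ is larger.* Choose $\omega,\omega'$ with

$$\ln Y\ll\omega\ll\omega'\ll\min\{Y,\ln S\},$$

and put $j=\omega pS=o(S)$. Then w.h.p.

$$\sigma_{\min}(\Phi_{T\cup I})\ge e^{-\omega'}\sqrt K\quad\text{for all }|I|\le j.\tag{13}$$

To see this, remove the $k$ largest entries of a unit vector supported on $T\cup I$. If the remainder has norm at most $1/Y$, use (5). Otherwise apply Lemma 1 to the remainder, with $a=k^{-1/2}$ and $w=2e^{-\omega'}$. Its arithmetic hypothesis is vacuous, and it gives the probability bound $(CYe^{-\omega'})^K$. Vectors of this second kind have an $e^{-\omega'}/Y$-net of size at most $e^{jL+S}(CYe^{\omega'})^{S+j}$. Since $jL\le\omega K$ and $K-S-j\ge cK$, a union bound and (5) prove (13).

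Put $h=u-f$, $m=\|h_{T^c}\|_p^p$ and $\tau=\|h_T\|/\sqrt S$. By assumption, $m\le G$. Also $\tau>0$, since otherwise $m=G=0$ and $u=f$.

Remove the $j$ largest entries of $h_{T^c}$. The remaining entries are bounded by $a=(m/j)^{1/p}$, and their $\ell_1$-norm is at most $ja$. Thus (6) and (13) give $\tau\le e^{o(Y)}a$, that is,

$$m\ge(1-o(1))\,\omega pS\,\tau^p.\tag{14}$$

For $\tau\ge Y^{-12}$, this contradicts (12).

For $\tau<Y^{-12}$, at most $S\tau^{2/3}$ coordinates in $T$ have $|h_t|>\tau^{2/3}$. By (9), at most $YS\tau^{1/3}$ have $|f_t|<\tau^{1/3}$. Each other coordinate saves at most $\tau^{1/3}$. Hence $G\le3YS\tau^{1/3}$, which also contradicts (14). ∎

### C. Strong Recoverability Under Power Priors

Strong recoverability holds exactly when, for every nonzero $h\in\ker\Phi$, the $S$ largest entries carry less than half of $\|h\|_p^p$. This property passes from any $p$ to all smaller values [13].

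The proof below shows that a kernel vector must keep acquiring entries at greater depths, unless its entries lie near lattices. The two alternatives produce the two terms of $K_s$.

*Proof of sufficiency in Theorem 2:* Let $K=(1+\varepsilon)K_s$ and $a=(\kappa-1)/(1+\varepsilon)$. Then $a\ge\alpha(\lambda)+\varepsilon/2$. Increase $p$ until $\alpha(\lambda)=a$. For the new value of $p$,

$$KY\asymp SL,\qquad Y\to\infty,\qquad Y\le C\min\{L,\ln S\}.\tag{15}$$

Suppose that $h\in\ker\Phi$ violates the criterion.

*Step 1: Normalization.* By (5), $h$ can be scaled so that its $2k$-th largest magnitude is one. Put $m=\|h\|_p^p/S$. By (5) and (6), the $2k$ largest entries have norm at most $C\sqrt{YS}(1+m)$. By Hölder's inequality, their cost is $o(S)(1+m)$. The violation gives $m\le2+o(1)(1+m)$, so $m\le3$ and $\|h\|^2\le CYS$.

Now multiply $h$ by $Y^{-2}$. Then $\|h\|^2<k$, so the $S$ largest entries cost at most $S$. The violation implies that the other entries also cost at most $S$. In particular,

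$$\|h\|^2<k,\qquad\|h\|_p^p\le2S,\qquad\#\{t:|h_t|\ge Y^{-2}\}\ge2k.\tag{16}$$

Let $h^y$ retain the entries of depth less than $y$, and put $\nu(y)=\|h^y\|_0/S$. The bound on the other entries reads

$$p\int_0^\infty(\nu(y)-1)_+\,e^{-py}dy\le1.\tag{17}$$

*Step 2: Windows.* Fix a large $M$ and then a small $\delta$. In the rest of this proof, the constants in $O(\delta L)$ and similar terms do not depend on $\delta$.

Let $y_i=i\delta Y$. *Window* $i$ consists of the entries with depth in $[y_i,y_{i+1})$. It is *full* if it has at least $k$ entries. By (16), window 0 is full.

For a full window with entries $x\in\mathbb R^b$, let $\theta_i$ be the least $\theta\ge e^{y_i}/2$ with $\operatorname{dist}(\theta x,\mathbb Z^b)\le Y$. Define its *reach* by

$$r_i=\ln\theta_i+\tfrac12\ln S\ \ge\ y_i+\tfrac12\ln S-1.\tag{18}$$

Let $y_*$ be the first positive grid point $t$ for which no full window has $y_i<t\le r_i$. The claim is that w.h.p., for all kernel vectors satisfying (16) and all grid points $y\le\min\{y_*,MY\}$,

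$$L\nu(y)+\int_0^y\nu-\mathbf 1_{\{y=y_*\}}\,\frac{\nu(y)\ln S}{2}\ \ge\ \kappa y-O(\delta L).\tag{19}$$

*Step 3: Counting cells.* Fix a positive grid point $y\le MY$. Consider all vectors satisfying (16) and $y\le y_*$, whether or not they lie in the kernel. Classify them by the sizes of the windows before $y$, the number of entries exceeding one, and whether $y=y_*$. There are polynomially many classes in $S$.

Divide each class into *cells* by specifying the positions, windows and values $\lfloor e^yh_t\rfloor$ of the entries of $h^y$. Since $\nu(y)\le2e^M$, the positions and windows contribute a factor $\exp(SL\nu(y)+o(SL))$. Each entry in window $i$ has at most $Ce^{y-y_i}$ possible values. Entries exceeding one, and windows that are not full, contribute only $e^{o(S)}$ choices of values.

There is a further saving when $y=y_*$, because every full window before $y$ then has $\theta_i<e^y/\sqrt S$. Round $\theta_i$ to a grid of spacing $S^{-1/2}$, which takes at most $Ce^y$ choices. The integer vector nearest to $\theta_ix$ has at most $(C\theta_ie^{-y_i})^b$ possible values. Given this vector, $x$ lies in a ball of radius $(Y+1)/\theta_i$. That ball meets at most

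$$\Big(C+\frac{CYe^y}{\theta_i\sqrt b}\Big)^b\le\Big(\frac{CY^2e^y}{\theta_i\sqrt S}\Big)^b$$

grid cubes of side $e^{-y}$. The count per entry thus falls to $CY^2e^{y-y_i}/\sqrt S$.

In either case, the logarithm of the number of cells is at most $S$ times the left side of (19), plus $O(\delta SL)$.

*Step 4: The probability of a cell.* Choose a member $v$ of each nonempty cell. If the cell contains a kernel vector, then (6) and (16) give

$$\|\Phi v^t\|\le Y\sqrt{KS}\,e^{-t}\quad\text{at every grid point }t\le y.\tag{20}$$

Start from $t_0=y-\delta Y$. Given $t_n>0$, choose the first full window $i$ of $v$ with $y_i<t_n\le r_i$, and set $t_{n+1}=y_i$. Such a window exists because $t_n<y_*$. By minimality and (18), $t_{n+2}<t_n-\frac12\ln S+1$. By (15), the sequence reaches zero in $O(M)$ steps, independently of $\delta$.

The columns of the window chosen at $t_n$ do not occur in the events (20) at $t_{n+1},t_{n+2},\dots$. Condition on all other columns, and apply Lemma 1 with $w=Y\sqrt Se^{-t_n}$. Its hypothesis holds because $1/w<\theta_i$. The window has norm at least $\sqrt k\,e^{-t_{n+1}-\delta Y}$. Hence (20) at $t_n$ has conditional probability at most

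$$\big(CY^2e^{\delta Y}e^{-(t_n-t_{n+1})}\big)^K.$$

The product of these bounds is at most $\exp(-Ky+O(\delta SL))$. A union bound over the classes that violate (19) proves the claim.

*Step 5: Integration over depth.* Put

$$g=\frac{(\nu-1)_+}{1+\varepsilon},\qquad F(y)=Lg(y)+\int_0^yg.$$

By (19) and monotonicity, for all real $y$ with $0\le y\le\min\{y_*,MY\}$,

$$F(y)\ge(ay-L)_+-O(\delta L).\tag{21}$$

On the other hand, (17) gives

$$p^2\int_0^\infty F(y)e^{-py}dy=(1+\lambda)\,p\int_0^\infty g(y)e^{-py}dy\le\frac{1+\lambda}{1+\varepsilon}.\tag{22}$$

Note that $\int_0^\infty(ax-\lambda)_+e^{-x}dx=ae^{-\lambda/a}=1+\lambda$. If $y_*>MY$, then (21) contradicts (22) for large $M$ and small $\delta$.

If $y_*\le MY$, put $z=y_*-\frac12\ln S+2\delta Y$. For small $\delta$, (15) and (18) give $0<z\le y_*$. By (18), every full window before $y_*$ ends before $z$, so $\nu(y_*)=\nu(z)+o(1)$. Thus (19) at $y_*$ yields

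$$L\nu(z)+\int_0^z\nu\ge\kappa z+\tfrac12\kappa\ln S-O(\delta L).$$

The second term of $K_s$ ensures that $\frac12\kappa\ln S\ge2(1+\varepsilon)L$. Consequently $F(z)\ge az+L-O(\delta L)$. Since $g$ is nondecreasing and $a\ge1$, this forces $g(z)\ge1-O(\delta)$. For $y\ge z$, therefore,

$$F(y)\ge az+L+(1-O(\delta))(y-z)-O(\delta L).$$

With $Z=pz$, the left side of (22) is now at least $I(Z)-O(\delta)(1+\lambda)$, where

$$I(Z)=\int_0^Z(ax-\lambda)_+e^{-x}dx+e^{-Z}(aZ+\lambda+1).$$

The function $e^ZI'(Z)=a-1-\lambda-\min\{aZ,\lambda\}$ is nonincreasing, so $I$ attains its minimum at an endpoint. Both $I(0)$ and $I(\infty)$ equal $1+\lambda$. For small $\delta$, this again contradicts (22). ∎

## IV. SHARPNESS OF THE CONDITIONS

Assumption (3) is in force throughout this section.

### A. Flat Vectors with Small Measurements

The first construction uses the second moment method, as in random number partitioning [22].

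**Lemma 3:** Fix $\eta\in(0,1)$ and suppose that $S\le K=o(SL)$.

(a) If $K\ln S\le4(1-\eta)SL$, then w.h.p. $\ker\Phi$ contains a vector with exactly $2S$ nonzero entries, all equal to $\pm1$.

(b) Suppose that $K\ge2S$. Put $y_0=(1-\eta)L/(\kappa-1)$ and $w=\sqrt Se^{-y_0}$, and suppose that $w\ge S^c$. Then w.h.p. there is a vector $x$ supported on $S$ of the first $N/2$ coordinates, with nonzero magnitudes in $[1,2]$, such that

$$\|\Phi x\|\le Cw\sqrt K,\qquad\|\Phi x\|_\infty\le wS^{1/4}.$$

*Proof:* Let $s=2S$ in (a) and $s=S$ in (b). Since $\kappa=o(L)$, the first $N/2$ columns contain $e^{\omega\kappa}$ disjoint batches of $sn$ columns, where $\omega\to\infty$ and $\ln n=(1-o(1))L$. It therefore suffices to succeed in one batch with probability $e^{-O(\kappa)}$.

Split a batch into $s$ groups of $n$ columns. Draw $x$ by choosing one position uniformly in each group. Its amplitudes are independent and uniform on $\{\pm1\}$ in (a), and on $\pm[1,2]$ in (b). Let $F(t)=\mathbf 1_{\{t=0\}}$ in (a) and $F(t)=e^{-t^2/2w^2}$ in (b). For a Rademacher row $\xi$, define

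$$m(x)=\mathbb E_\xi F(\langle\xi,x\rangle),\qquad X=\mathbb E_x\prod_{i=1}^K\frac{F((\Phi x)_i)}{m(x)}.$$

Then $\mathbb EX=1$ and $\mathbb EX^2=\mathbb E_{x,x'}\Lambda^K$, where $x'$ is an independent copy of $x$ and

$$\Lambda=\frac{\mathbb E_\xi F(\langle\xi,x\rangle)F(\langle\xi,x'\rangle)}{m(x)m(x')}.$$

Let $j$ be the number of common positions. Taking $w=0$ in (a), put

$$r=\frac{\langle x,x'\rangle}{\sqrt{(\|x\|^2+w^2)(\|x'\|^2+w^2)}}.$$

In (a) for $j\le s/2$, and in (b) for all $j$,

$$\Lambda\le(1+C/s)(1-r^2)^{-1/2}.\tag{23}$$

To verify this, write the numerator of $\Lambda$ as $\mathbb E\prod_t\cos(\theta x_t+\theta'x_t')$. Here $\theta,\theta'$ are independent, uniform on a period in (a) and $\mathcal N(0,w^{-2})$ in (b).

In (a), take absolute values and reduce by periodicity to $[-\pi/2,\pi/2]^2$. The region outside $[-\pi/4,\pi/4]^2$ contributes at most $e^{-cs}$. In (b), the region outside $[-1/4,1/4]^2$ contributes at most $Ce^{-cw^2}$. On the remaining region, use $|\cos t|\le e^{-t^2/2}$ and evaluate the Gaussian integral.

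For the denominator, Stirling's formula gives $m(x)\ge(1-C/s)\sqrt{2/(\pi s)}$ in (a). In (b), the bound $\cos t\ge e^{-t^2/2}(1-t^4)$ for $|t|\le1$ gives $m(x)\ge(1-C/s)w/\sqrt{\|x\|^2+w^2}$. This proves (23).

The second moment is now split into three ranges.

*Range $j\le s/2$.* Here $r^2\le7/8$, so $\Lambda^K\le e^{C\kappa+CKr^2}$. The variable $\langle x,x'\rangle$ is a sum of $s$ independent terms, whose moment generating functions are at most

$$1+(\cosh4t-1)/n\le e^{Ct^2/L}.$$

Thus $r$ is subgaussian with variance parameter $C/(sL)$. Since $K=o(sL)$, this range contributes $e^{O(\kappa)}$.

*Range $s/2<j\le(1-\eta/4)s$.* Overlap $j$ has probability at most $2^sn^{-j}$. In (a), the Littlewood–Offord bound on the $s-j$ unshared positions gives $\Lambda\le C$. In (b), the same follows from (23). This range contributes $o(1)$.

*Range $j>(1-\eta/4)s$.* In (a), $\Lambda^K\le m(x)^{-K}\le e^{(1-\eta+o(1))sL}$. In (b),

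$$1-r^2\ge\frac{\operatorname{dist}(x',\mathbb Rx)^2+w^2}{5s}.$$

Given $x$ and the positions of $x'$, a volume bound on the common coordinates gives $\mathbb P(1-r^2\le t^2)\le C^st^{j-1}$. The conditional mean of $\Lambda^K$ is therefore at most

$$C^Ke^{(K-j+1)y_0}\le e^{(1-3\eta/4+o(1))sL}.$$

In both cases, multiplication by $2^sn^{-j}$ and summation give $o(1)$.

The Paley–Zygmund inequality now gives $\mathbb P(X\ge1/2)\ge e^{-O(\kappa)}$, which proves (a). In (b), under the row law reweighted by $F/m(x)$, the variable $\exp(\langle\xi,x\rangle^2/4w^2)$ has mean at most 2. Vectors violating either asserted bound thus contribute at most $e^{-c\sqrt S}$ to $\mathbb EX$. Since $\kappa=S^{o(1)}$, Markov's inequality allows them to be discarded. ∎

### B. Inexpensive Representations

A residual can be reduced one column at a time, as in successive encoding of sparse regression codes [23]. For Rademacher columns, the residual must also be kept spread over its coordinates. A column is *fresh* if it has not yet been inspected.

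**Lemma 4:** Fix $\eta\in(0,1)$. Let $P$ be an orthogonal projector on $\mathbb R^K$ of rank $d\ge cS$, where $K\le SL$. Let $r$ lie in its range, with $\|r\|=o(R)$ and $\|r\|_\infty\le RS^{-1/4}$. Put

$$\beta=(1-\eta)L/d,\qquad a=\sqrt{2\beta/d},\qquad R_t=R(1-\beta)^t.$$

For any $n\le SL$, inspection of $o(N)$ fresh columns produces, w.h.p., columns $\xi_0,\dots,\xi_{n-1}$ with

$$\Big\|r-\sum_{t<n}aR_tP\xi_t\Big\|\le2R_n.$$

*Proof:* Let $R_ts_t$ be the residual after $t$ steps, and put $\theta=\sqrt{2\beta d}$. Stop the process if $\|s_t\|>1+\eta/9$, or if $\theta\|s_t\|_\infty$ exceeds a small constant depending on $\eta$.

Before stopping, let $Q_t$ be the product law on $\{\pm1\}^K$ with mean $\theta s_t$. Under $Q_t$, its log-likelihood ratio to the uniform law has mean at most $(1-2\eta/3)L$ and variance $O(L)$. The likelihood ratio is thus at most $e^{(1-\eta/2)L}$ with probability $1-o(1)$.

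Select $\xi_t$ by rejection sampling from $Q_t$ conditioned on that event. The expected total number of inspected columns is at most $2SLe^{(1-\eta/2)L}=o(N)$.

Given the past, write $\xi_t=\theta s_t+b_t+\zeta_t$ with $\zeta_t$ centered. The conditioning removes probability $o(1)$. Hence $\|b_t\|=o(1)$, and $\zeta_t$ is $O(1)$-subgaussian in every direction. The Hanson–Wright inequality [24] gives $\|P\zeta_t\|^2\le(1+o(1))d$ at all steps w.h.p.

With $\mu=(1-2\beta)/(1-\beta)$ and $a'=a/(1-\beta)$, the recursion is

$$s_{t+1}=\mu s_t-a'Pb_t-a'P\zeta_t.$$

The terms $b_i$ contribute a vector of norm $o(a/\beta)=o(1/\theta)$ to $s_t$. The contribution $W_t$ of the terms $\zeta_i$ satisfies

$$\|W_t\|^2=\sum_{i<t}\mu^{2(t-1-i)}\big(a'^2\|P\zeta_i\|^2-2\mu a'\langle W_i,\zeta_i\rangle\big).$$

The first part is at most $1+o(1)$. Up to the stopping time, the second part and each coordinate of $W_t$ are subgaussian martingale sums of scale $O(a/\sqrt\beta)=O(d^{-1/2})$. A union bound over steps and coordinates gives $\|s_t\|\le1+o(1)$ and $\theta\|s_t\|_\infty=o(1)$ throughout. Thus the process does not stop, w.h.p. ∎

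**Lemma 5:** Suppose that $\lambda\ge c$ and $S\le K\asymp S\lambda$. Let $T$ be empty, or let $|T|=S\le K/2$. Let $\|r\|\le C\sqrt{KS}$ and $\|r\|_\infty\le S^{3/4}$. Suppose that $N/2$ columns remain fresh after $T$, $\Phi_T$ and $r$ are determined. For each fixed $\varepsilon'>0$, w.h.p. there is a vector $x$ with $\Phi x=r$ and

$$\|x_T\|\le e^{o(Y)}\sqrt S,\qquad\|x_{T^c}\|_p^p\le\frac{K-|T|}{1+\lambda}+\varepsilon'S.$$

*Proof:* By passing to subsequences, it suffices to treat two cases.

*Case $\lambda\to\infty$.* Apply Lemma 4 with $P=I$, $R=Y\sqrt{KS}$ and $n=SL$. Since $aR=e^{o(Y)}$, the coefficients cost at most

$$(1+o(1))\sum_{t\ge0}(1-\beta)^{pt}=(1+o(1))\frac{K}{(1-\eta)\lambda}.$$

By (7), the last residual can be represented exactly on $2K$ fresh columns at cost $O(Ke^{-p\beta n})=O(Ke^{-cL})=o(S)$. Taking $\eta$ small proves this case.

*Case $\lambda=O(1)$.* Now $K\asymp S$ and $Y\asymp L$, and the coefficients of earlier columns must be readjusted. Fix a small $\delta$ and put $b=\delta S$. W.h.p.,

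$$\text{any }j\le K\text{ columns have at least }j-b\text{ singular values exceeding }\sqrt K/Y.\tag{24}$$

To prove this, order the columns and ignore the last $b/3$. By the Hanson–Wright inequality, each other column is at distance at least $c\sqrt S$ from the span of its predecessors, except with conditional probability $e^{-cS}$. The probability of $b/3$ exceptions is at most $2^Ke^{-cS^2}$. This is small enough for a union bound over all column sets.

The $j'\ge j-2b/3$ retained columns have singular values with product at least $(c\sqrt K)^{j'}$ and sum of squares $j'K$. Only $O(K/\ln Y)=o(S)$ of these can be at most $\sqrt K/Y$. Interlacing gives (24).

The construction proceeds in phases $i=0,1,\dots$, each selecting $b$ columns. Put

$$d_i=\min\{K,\ K-|T|-(i-1)b\},\qquad y_i=(1-\eta)L\sum_{l<i}b/d_l.$$

Inductively, the residual $r_i$ at the start of phase $i$ has norm at most $\sqrt{KS}\,e^{-y_i+o(Y)}$. Apply (24) to $T$ and the $ib$ columns selected so far. It provides a subspace $V$ of codimension $d_i$ in which each vector $v$ is a combination of these columns, with coefficient norm at most $Y\|v\|/\sqrt K$. Let $P$ project onto $V^\perp$. The phase has three parts.

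1. Take a matrix $\Psi$ of $n_0=S/L$ fresh columns, and subtract $\Psi\Psi^{\mathsf T}Pr_i/n_0$. Each coordinate of the new projected residual is an average of $n_0$ independent centered subexponential variables of scale $O(\|r_i\|)$. W.h.p. this residual has norm at most $L\|r_i\|$ and coordinates at most $S^{-1/4}\|r_i\|$. The coefficients on $\Psi$ cost $o(S)$.
2. Apply Lemma 4 for $b$ steps, with $R=\sqrt{KS}\,e^{-y_i+o(Y)}$ chosen so that $R\ge L^2\|r_i\|$.
3. Cancel the component of the residual in $V$ by adjusting the earlier columns. By (5) and (6), this component has norm at most $\sqrt{KS}\,e^{-y_i+o(Y)}$. The adjustment thus has norm at most $\sqrt S\,e^{-y_i+o(Y)}$.

This maintains the induction. At the first $i$ with $d_i\le2b$, run the second part for $SL$ steps and finish as in the first case. That last phase costs $O(\delta S)$.

There are boundedly many phases. The final coefficients from each earlier phase $i$ have norm at most $\sqrt S\,e^{-y_i+o(Y)}$, and hence cost at most $(1+o(1))be^{-py_i}$. The bound on $x_T$ follows in the same way. As $\delta\to0$, the sum of these costs approaches

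$$(K-|T|)\int_0^1t^{(1-\eta)\lambda}dt=\frac{K-|T|}{1+(1-\eta)\lambda}.$$

Taking $\eta$ and $\delta$ small completes the proof. ∎

### C. Failure Below the Thresholds

*Proof of necessity in Theorem 1:* Let $K=(1-\varepsilon)K_w$. If $K<S$, a nonzero kernel vector is supported on $\operatorname{supp}f$. The objective is concave near $f$ along that direction, so $f$ is not the unique minimizer.

Otherwise $\lambda$ is bounded away from zero. W.h.p., $r=\Phi f$ satisfies the hypotheses of Lemma 5 with $T$ empty. That lemma gives a feasible vector of cost at most $(1-\varepsilon/2)S$. Since $p\to0$, the signal costs $(1-o(1))S$ w.h.p. ∎

*Proof of necessity in Theorem 2:* Let $K=(1-\varepsilon)K_s$, and fix $\eta$ small relative to $\varepsilon$. If $K<2S$, or if $K\ln S\le4(1-\eta/2)SL$, the kernel contains a nonzero $2S$-sparse vector. This follows from linear algebra in the first case and from Lemma 3(a) in the second. Two $S$-sparse signals then have the same measurements.

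In the remaining case, $\kappa=(1-\varepsilon)(1+\alpha(\lambda))\ge2$, and

$$y_0=\frac{(1-\eta)L}{\kappa-1}\le\frac{1-\eta}{1-\eta/2}\cdot\frac{\ln S}{2}.$$

Lemma 3(b) therefore supplies a vector $x$, with support $T$. Apply Lemma 5 to $r=e^{y_0}\Phi x$, obtaining $x'$. Then $h=x-e^{-y_0}x'$ lies in $\ker\Phi$.

Since $y_0\asymp Y$, one has $\|h_T-x\|=o(\sqrt S)$, and so $\|h_T\|_p^p\ge(1-o(1))S$. Since $\kappa-1\le(1-\varepsilon)\alpha(\lambda)$,

$$\frac{\|h_{T^c}\|_p^p}{S}\le\frac{(\kappa-1)e^{-(1-\eta)\lambda/(\kappa-1)}}{1+\lambda}+\varepsilon'\le(1-\varepsilon)e^{C\eta}+\varepsilon'.$$

For small $\eta$ and $\varepsilon'$, the right side is less than one. The signal $h_T$ then loses to the feasible vector $-h_{T^c}$. ∎

**Remark 1:** Under (3), no designed $\pm1$ matrix improves the order of $K_s$. Strong recoverability requires $K\ge2S$, and it requires $K\ge cpSL$ by [6]. It also requires distinct measurements for all binary vectors of weight $S$. Each measurement of such a vector takes at most $S+1$ values, so $(S+1)^K\ge\binom NS$ and $K\ge SL/\ln(S+1)$. This last bound is the classical coin-weighing count.

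## V. EXAMPLES OF RELAXATION AND SATURATION

Consider first $N=S^2$, for which the floor in Theorem 2 is $4S$. The limiting thresholds are as follows.

| $pL$ | $K_w/S$ | $K_s/S$ |
|---|---|---|
| 4 | 5 | 9.16 |
| 2 | 3 | 5.62 |
| 1 | 2 | 4 |
| 0 | 1 | 4 |

Below $pL\approx1.09$, further concavity lowers only the weak threshold. The strong threshold at $p=0$ agrees with [10].

When $N\le S^{3/2}$, the floor is inactive and the strong threshold falls to $2S$. When $\ln N/\ln S\to\infty$, the floor is reached at

$$p\sim\frac{4\Omega}{\ln S}\approx\frac{2.27}{\ln S},\qquad\Omega e^\Omega=1.$$

If also $p\ln S\to0$, then $K_s/K_w\to\infty$. In this range Gaussian matrices need only $O(S+pSL)$ measurements for strong recoverability [5]. The two ensembles, which have restricted isometry bounds of the same order, then differ by an unbounded factor.

Finally, consider randomly sampled rows of a DFT or Hadamard matrix of dyadic size, with $S$ as in Theorem 3. Condition (4) holds for the power prior when $p\le\ln^{-2A}N$. It holds for all three priors in (2) when $\sigma\le\exp(-2\ln^{2A}N)$. Typical signals are then recovered from $O(S)$ samples. By contrast, Dirac combs force order $S\ln S$ random samples for strong recoverability under any prior [2], and a larger lower bound is known for Hadamard matrices [25].

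## VI. SUMMARY

For Rademacher measurements and power priors in the regime (3), the weak and strong recovery thresholds have been determined to leading order, including their constants. The weak threshold is $S(1+p\ln(N/S))$. The strong threshold is the larger of a continuously relaxing term and the floor $4S\ln(N/S)/\ln S$. For this ensemble, the relaxation sought in [1] therefore extends to strong recoverability precisely until that floor is met. For bounded orthonormal systems and the sparsities of Theorem 3, priors satisfying (4) recover typical signals from a number of samples proportional to $S$. Sharp constants for fixed $p$, sharp thresholds for Fourier sampling, and efficient computation of the minimizers are not addressed here.
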